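# When does a Gneiting covariance require a variogram?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zastavnyi and Porcu proved that $h(t)^{-d/2}\varphi(\|x\|^2/h(t))$, with $h(0)=1$, is positive definite for every completely monotone generator $\varphi$ exactly when $h-1$ is a variogram. For each single completely monotone generator vanishing at infinity, we decide whether this condition remains necessary, both on $\mathbb R^d$ and on bounded spatial sets with nonempty interior. More generally, we find all $a\ge -d/2$ for which positive definiteness forces $(h^a-1)/a$ to be a variogram. On bounded sets the answer depends on a logarithmic integral of the spectral density: the variogram condition is necessary for the Gaussian generator, but never for a Matérn generator. For the Cauchy generator $(1+u)^{-d/2-\nu}$ with $1/2\le\nu\le1$, the model is valid if and only if $h^\nu-1$ is a variogram. We also give necessary conditions on $\mathbb R^d$ for generators of either sign and non-Euclidean distances.

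## 1. Introduction

A statistician who fits a space-time covariance usually fixes its spatial shape first, and then chooses a temporal structure from among those that keep the model positive definite. Every unnecessary restriction at the second step discards valid models. We study this issue for the class of Gneiting [7],
$$
K(x,t)=h(t)^{-d/2}\,\varphi\!\left(\frac{\|x\|^2}{h(t)}\right),\qquad x\in\mathbb R^d . \tag{1}
$$
After rescaling the generator $\varphi$, we may assume that $h(0)=1$.

Gneiting took $\varphi$ completely monotone and $h$ a Bernstein function of $t^2$. Zastavnyi and Porcu [11, Theorem 3] showed that (1) is positive definite for *all* completely monotone $\varphi$ if and only if $h-1$ is a variogram. This condition now serves as the definition of the extended Gneiting class [1], and it is the hypothesis in extensions to metric spaces [2] and to multivariate fields [6].

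An actual model, however, has one generator, and it is used on a bounded part of space. Is the variogram condition still necessary there?

The closest result is statement 4 of [11, Theorem 4]. For completely monotone $\varphi$, it gives necessity on the whole of $\mathbb R^d$ when $\int\|x\|^2\varphi(\|x\|^2)\,dx<\infty$. The same moment hypothesis, expressed through a Laplace transform, appears in Berg, Christensen and Ressel [3, Chapter 3, Theorem 2.3] and in the matrix-valued version of Dörr and Schlather [6, Theorem 3.5]. Stable densities show at once that it cannot simply be dropped. We know of no exact criterion, and of no study of necessity on bounded sets.

We answer the question for every completely monotone generator that vanishes at infinity. Necessity can fail in two ways. On $\mathbb R^d$, a heavy spatial tail can weaken the condition on $h$ to a condition on a power of $h$. On a bounded set, it can fail even for exponentially decaying generators. For instance, $e^{-|t|}\exp(-|x|e^{-|t|})$ has the form (1) with $h(t)=e^{2|t|}$, and it is a covariance on $[0,1]\times\mathbb R$. In both settings we find the largest power of $h$ that must be a variogram, up to normalization. This sharp necessary condition need not be sufficient, but it is sufficient for the Cauchy generators $(1+u)^{-d/2-\nu}$ with $\nu\ge1/2$.

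Section 2 fixes the notation. Section 3 states the answer to the question and gives examples. Section 4 proves it through the sharp result on powers, and then treats the Cauchy family. Section 5 deals with general generators.

## 2. Preliminaries

Throughout, $E\neq\{0\}$ is a real linear space and $\Phi(E)$ is the cone of positive definite functions on $E$. As in [11], continuity on $E$ means continuity on finite-dimensional subspaces. A *temporal function* is a continuous $h:E\to(0,\infty)$ with $h(0)=1$. The letters $c,C$ denote positive constants, and $\widehat\tau(v)=\int e^{i(x,v)}\tau(dx)$.

A *variogram* is a real even function $g$ with $g(0)=0$ such that $\sum z_j\bar z_l\,g(t_j-t_l)\le0$ whenever $\sum z_j=0$. We use the following standard facts; see [3] for the first two.

1. Variograms form a convex cone, closed under pointwise limits and convergent integrals. If $f\in\Phi(E)$ is real, then $f(0)-f$ is a variogram.
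2. If $g$ is a variogram, then $e^{-sg}\in\Phi(E)$ for $s>0$, and $B\circ g$ is a variogram for every Bernstein function $B$ with $B(0)=0$.
3. A continuous variogram on $\mathbb R$ is $O(t^2)$ at infinity.

Taking the points $0,\varepsilon,t,t+\varepsilon$ with weights $1,-1,\pm1,\mp1$ in the definition gives
$$
|g(t+\varepsilon)+g(t-\varepsilon)-2g(t)|\le 2g(\varepsilon). \tag{2}
$$

For $a\in\mathbb R$, let $N_a(E)$ be the set of temporal functions $h$ for which
$$
\int_1^{h(t)}y^{a-1}dy=\frac{h(t)^a-1}{a}\qquad(\log h(t)\text{ if }a=0)
$$
is a variogram. By fact 2, $N_b(E)\subset N_a(E)$ when $b>0$ and $a<b$.

A *region* is a set $D\subset\mathbb R^d$ with nonempty interior. Let $\mathcal H(\varphi,D,E)$ be the set of temporal functions for which $K(x-x',t-t')$ is a positive definite kernel on $D\times E$. Such an $h$ has $h^{-d/2}\in\Phi(E)$. Hence it is even, $h\ge1$, and $h\in N_{-d/2}(E)$.

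Translating $D$ does not change $\mathcal H$, and enlarging $D$ can only shrink it. Composing a function on $\mathbb R$ with a nonzero linear functional on $E$ preserves both membership and non-membership in $\mathcal H$ and in $N_a$. So counterexamples need only be constructed for $E=\mathbb R$.

Let $\mathcal M$ be the set of functions $\varphi(u)=\int e^{-ru}\mu(dr)$, where $\mu\ne0$ is a finite positive measure on $(0,\infty)$. These are the nonzero bounded completely monotone functions that vanish at infinity. For $\varphi\in\mathcal M$ and $u>0$,
$$
u^{-d/2}\varphi(\|x\|^2/u)=\int_{\mathbb R^d}e^{i(x,v)}F(u\|v\|^2)\,dv,\qquad
F(s):=\int(4\pi r)^{-d/2}e^{-s/(4r)}\mu(dr). \tag{3}
$$
Thus $F(\|v\|^2)$ is the spatial spectral density. We also write $F(s)=\int e^{-rs}m(dr)$, with $m$ a positive measure on $(0,\infty)$. The function $P:=-F'$ is positive, decreasing and convex. From (3),
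$$
P(s)\le Cs^{-d/2-1},\qquad \int_{\mathbb R^d}\|v\|^2P(u\|v\|^2)\,dv=\tfrac d2\varphi(0)\,u^{-d/2-1}. \tag{4}
$$
Put
$$
\eta(s):=\frac{sF''(s)}{|F'(s)|},\qquad J:=\int_1^\infty\frac{\log F(y^2)}{y^2}\,dy\in[-\infty,\infty).
$$

If $R:[1,\infty)\to(0,1]$ is nonincreasing and submultiplicative, Fekete's lemma gives
$$
\operatorname{ind}R:=\lim_{\lambda\to\infty}\frac{\log R(\lambda)}{\log\lambda}=\inf_{\lambda>1}\frac{\log R(\lambda)}{\log\lambda}\in[-\infty,0].
$$
In particular, $\operatorname{ind}R=0$ if and only if $R\equiv1$. We attach to $\varphi$ two indices of Matuszewska type [4, Chapter 2]:
$$
R_j(\lambda):=\sup_{s>j}\frac{P(\lambda s)}{P(s)},\qquad A_j:=1+\operatorname{ind}R_j,\qquad j=0,1 .
$$
The index $A_0$ involves all frequencies and $A_1$ only the high ones, so $A_1\le A_0\le1$.

We shall also need **Levinson's theorem** [9, Chapter VII]. Let $\xi$ be a finite complex measure on $\mathbb R$ with $\int_1^\infty y^{-2}\log|\xi|([y,\infty))\,dy=-\infty$. If $\widehat\xi$ vanishes on an interval, then $\xi=0$.

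## 3. Characterization of the generators that require a variogram

Call $D$ *standard* if it is $\mathbb R^d$ or a closed ball centred at the origin. For such $D$, let $\mathcal T(D)$ be the set of nonzero finite complex measures on $D$. For $\varphi\in\mathcal M$ and $\tau\in\mathcal T(D)$, put
$$
L_\tau(u):=\int|\widehat\tau(v)|^2F(u\|v\|^2)\,dv,\qquad
Q_\tau(u):=-L_\tau'(u)=\int|\widehat\tau(v)|^2\|v\|^2P(u\|v\|^2)\,dv .
$$
The function $Q_\tau$ is continuous, positive and decreasing, and it is $O(u^{-d/2-1})$ by (4). For $s\ge1$, the image $\tau^s$ of $\tau$ under $x\mapsto x/\sqrt s$ again belongs to $\mathcal T(D)$, and
$$
L_{\tau^s}(u)=s^{d/2}L_\tau(su). \tag{5}
$$

For integrable spatial margins, the second part of the next lemma is contained in [11, Lemma 2].

**Lemma 1.** *Let $\varphi\in\mathcal M$ and let $h$ be a temporal function.*

i. *If $D$ is standard and $h\in\mathcal H(\varphi,D,E)$, then $L_\tau(sh)\in\Phi(E)$ for all $\tau\in\mathcal T(D)$ and $s\ge1$.*

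ii. *$h\in\mathcal H(\varphi,\mathbb R^d,E)$ if and only if $F(sh)\in\Phi(E)$ for all $s>0$.*

*Proof.* i. The kernel $(x,x')\mapsto\sum z_j\bar z_lK(x-x',t_j-t_l)$ is bounded, continuous and positive definite on $D$. Its integral against $\tau\otimes\bar\tau$ is therefore nonnegative. By (3), this integral equals $\sum z_j\bar z_lL_\tau(h(t_j-t_l))$. This proves the case $s=1$, and (5) gives the others.

ii. Sufficiency follows from (3). For necessity, take $\widehat\tau\in C_c^\infty$ with $\int|\widehat\tau|^2=1$, and let its support shrink to a point $v_0$ with $\|v_0\|^2=s$. Then
$$
L_\tau(u)\to F(su),\qquad Q_\tau(u)\to sP(su), \tag{6}
$$
and part i applies. ∎

Part ii and fact 2 give the inclusion $N_1(E)\subset\mathcal H(\varphi,D,E)$ of [11].

The necessity proof in [11] expands the spectral density at the origin. We replace that expansion by an average over scales, in the spirit of Pólya peaks [4, Chapter 2].

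**Lemma 2.** *Let $h\ge1$ be a temporal function and $a\in\mathbb R$. Let $L_n\in C^1[1,\infty)$, $n\in\mathbb N$, be nonincreasing functions with $L_n(sh)\in\Phi(E)$ for all $s\ge1$. Put $T_n(y):=-\int_y^\infty u^{-a}L_n'(u)\,du$. If $0<T_n(1)<\infty$ and $T_n(n)/T_n(1)\to1$, then $h\in N_a(E)$.*

*Proof.* Each $L_n(s)-L_n(sh)$ is a variogram. By Tonelli's theorem,
$$
\frac1{T_n(1)}\int_1^\infty\big(L_n(s)-L_n(sh(t))\big)\frac{ds}{s^{a+1}}=\int_1^{h(t)}y^{a-1}\frac{T_n(y)}{T_n(1)}\,dy .
$$
The right side is finite, so it is a variogram. Since $T_n$ is nonincreasing, $T_n(y)/T_n(1)\to1$ uniformly for bounded $y$. Let $n\to\infty$. ∎

The next theorem answers the question of the Introduction. It will follow from the more precise Theorem 4.

**Theorem 3.** *Let $\varphi\in\mathcal M$.*

1. *$\mathcal H(\varphi,\mathbb R^d,E)=N_1(E)$ if and only if $\inf_{s>0}\eta(s)=0$.*
2. *If $D$ is a bounded region, then $\mathcal H(\varphi,D,E)=N_1(E)$ if and only if at least one of the following holds:*
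   - *$\liminf_{s\to\infty}\eta(s)=0$;*
   - *$\inf_{s>0}\eta(s)=0$ and $J=-\infty$.*

We compute the relevant quantities for the usual generators.

**Example 1 (Gaussian).** For $\varphi(u)=e^{-u}$ we have $F(s)=ce^{-s/4}$, $\eta(s)=s/4$ and $J=-\infty$. The variogram condition is necessary on every region.

**Example 2 (Matérn).** Here $F(s)=c(1+s)^{-d/2-\nu}$ with $\nu>0$. Hence
$$
\eta(s)=\Big(\frac d2+\nu+1\Big)\frac{s}{1+s},\qquad J>-\infty,\qquad A_0=1,\qquad A_1=-\frac d2-\nu .
$$
The variogram condition is necessary on $\mathbb R^d$, but on no bounded region, however large.

**Example 3 (two exponential margins).** Take $d=1$, $\varphi(u)=e^{-\sqrt u}$ and $h(t)=e^{2|t|}$. Differentiating twice in $|t|$ gives
$$
K(x,t)=\int_0^\infty(y-|t|)_+\,e^{-y}\,k(|x|e^{-y})\,dy,\qquad k(r)=(1-3r+r^2)e^{-r}.
$$
One checks that $\int_0^1k=0$, that $k'(1)=0$, and that $k''>0$ on $[0,1]$. For $n\ge1$,
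$$
\int_0^1k(r)\cos\pi nr\,dr=(\pi n)^{-2}\int_0^1k''(r)(1-\cos\pi nr)\,dr\ge0 .
$$
So on $[-1,1]$ the function $k(|x|)$ is a cosine series with nonnegative coefficients. Since $(y-|t|)_+\in\Phi(\mathbb R)$, the kernel $K$ is positive definite on $[0,1]\times\mathbb R$, although $h$ grows exponentially.

**Example 4 (Cauchy).** Let $\varphi(u)=(1+u)^{-d/2-\nu}$ with $\nu>-d/2$. With $\mathcal K_\nu$ the modified Bessel function of the second kind,
$$
F(s)=c\,s^{\nu/2}\mathcal K_\nu(\sqrt s),\qquad P(s)=C s^{\nu-1}\int_0^\infty y^{\nu-2}e^{-sy-1/(4y)}dy .
$$
If $\nu<1$, the last integral decreases in $s$ and has a finite limit at $0$, so $R_0(\lambda)=\lambda^{\nu-1}$. If $\nu=1$, then $P(s)\sim c\log(1/s)$ at $0$, and if $\nu>1$, then $P(0+)<\infty$. In these two cases $R_0\equiv1$. Thus $A_0=\min(\nu,1)$. Also $J=-\infty$, because $\log F(y^2)\sim-y$.

**Example 5 (the tail of $\varphi$ does not decide).** Add $\sum_{j\ge1}2^{-j}e^{-r_ju}$, with $r_j=2^{2^j}$, to any Cauchy generator. This leaves the tail asymptotically unchanged, and adds $c\sum2^{-j}r_j^{-d/2-1}e^{-s/(4r_j)}$ to $P$.

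At $s_j=r_j/j$, the terms before the $j$-th total $O(e^{-\sqrt{r_j}/(4j)})$, the later terms total $O(2^{-j}r_j^{-d-2})$, and the Cauchy part is $O(e^{-\sqrt{s_j}/2})$. All three are negligible compared with the $j$-th term. Hence $P(\lambda s_j)/P(s_j)\to1$ for every $\lambda\ge1$, and $A_0=A_1=1$. By Theorem 4 below, the variogram condition is necessary on every region, even if the spatial margin is not integrable.

## 4. Sharp necessary conditions for a fixed generator

**Theorem 4.** *Let $\varphi\in\mathcal M$ and $a\ge-d/2$.*

1. *$\mathcal H(\varphi,\mathbb R^d,E)\subset N_a(E)$ if and only if $a\le A_0$.*
2. *If $J=-\infty$, then $\mathcal H(\varphi,D,E)=\mathcal H(\varphi,\mathbb R^d,E)$ for every region $D$.*
3. *If $J>-\infty$ and $D$ is a bounded region, then $\mathcal H(\varphi,D,E)\subset N_a(E)$ if and only if $a\le\max(-d/2,A_1)$.*

For a Matérn generator, the critical exponent thus drops from $1$ on $\mathbb R^d$ to the trivial value $-d/2$ on every bounded region.

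We first express the critical exponent through test measures. For standard $D$ and $\lambda\ge1$, put
$$
R_D(\lambda):=\sup_{\tau\in\mathcal T(D)}\frac{Q_\tau(\lambda)}{Q_\tau(1)} .
$$
By (5),
$$
Q_\tau(\lambda s)\le R_D(\lambda)\,Q_\tau(s),\qquad s\ge1, \tag{7}
$$
so $R_D$ is submultiplicative. Taking $\tau=\delta_0$ gives $R_D(\lambda)\ge\lambda^{-d/2-1}$. Hence $A_D:=1+\operatorname{ind}R_D$ lies in $[-d/2,1]$.

**Lemma 5.** *Let $\varphi\in\mathcal M$, let $D$ be standard, and let $a\ge-d/2$. Then $\mathcal H(\varphi,D,E)\subset N_a(E)$ if and only if $a\le A_D$.*

*Proof.* **i. The inclusion for $a\le A_D$.** The case $a=-d/2$ was noted in Section 2, so let $-d/2<a\le A_D$. Then $T_\tau(y):=\int_y^\infty u^{-a}Q_\tau(u)\,du$ is finite and positive. By Lemmas 1 and 2, it suffices to show that for each $\lambda>1$ the number
$$
\theta:=\sup_{\tau\in\mathcal T(D)} T_\tau(\lambda)/T_\tau(1)
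$$
equals $1$.

Suppose that $\theta<1$. By (5), $T_\tau(\lambda s)\le\theta T_\tau(s)$ for $s\ge1$. Put $c_0=\int_1^\lambda u^{-a}du$. Since $Q_\tau$ decreases,
$$
(1-\theta)T_\tau(1)\le T_\tau(1)-T_\tau(\lambda)\le c_0Q_\tau(1)
$$
and
$$
c_0\lambda^{n(1-a)}Q_\tau(\lambda^{n+1})\le T_\tau(\lambda^n)\le\theta^nT_\tau(1).
$$
It follows that $R_D(\lambda^{n+1})\le(1-\theta)^{-1}\theta^n\lambda^{n(a-1)}$. So $A_D\le a+\log\theta/\log\lambda<a$, a contradiction.

**ii. A function outside $N_a$ for $a>A_D$.** We work on $E=\mathbb R$. If $a>1$, then $1+t^2$ lies in $N_1\subset\mathcal H$ but not in $N_a$, by fact 3.

Now let $A_D<b<a\le1$. For $\lambda\ge2$ large enough, the number $\kappa:=\lambda^{1-b}>1$ satisfies
$$
2\kappa R_D(\lambda/2)\le1,\qquad(\kappa-1)\lambda^{a-1}>2. \tag{8}
$$
Fix such a $\lambda$ and put $t_0=\lambda-1$. Let $h$ be the even, continuous, piecewise linear function with $h(0)=1$ whose slope on $(0,\infty)$ is $1$, except on $(t_0,t_0+\frac1{2\kappa})$, where it is $\kappa$.

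The function $g(t)=\int_1^{h(t)}y^{a-1}dy$ has $g'(0+)=1$, and $g'$ jumps by $(\kappa-1)\lambda^{a-1}>2$ at $t_0$. This violates (2) for small $\varepsilon$, so $h\notin N_a(\mathbb R)$.

**iii. This $h$ belongs to $\mathcal H(\varphi,D,\mathbb R)$.** Fix $\sigma>0$ and put $p(t)=e^{-\sigma(1+t)}-e^{-\sigma h(t)}$ for $t\ge0$. This function vanishes on $[0,t_0]$. Beyond $t_0$, it is the product of $e^{-\sigma(1+t)}$ and a nondecreasing function with values in $[0,\sigma/2]$. Therefore
$$
\int_0^\infty |p|\le\tfrac12e^{-\lambda\sigma},\qquad\int_0^\infty|p'|\le\sigma e^{-\lambda\sigma}.
$$
At $t_0$, the derivative $p'$ jumps by $(\kappa-1)\sigma e^{-\lambda\sigma}$. After that it is the difference of $\sigma h'e^{-\sigma h}$ and $\sigma e^{-\sigma(1+t)}$, which decrease to zero from $\kappa\sigma e^{-\lambda\sigma}$ and $\sigma e^{-\lambda\sigma}$ respectively. So the total variation of $p'$ is at most $2\kappa\sigma e^{-\lambda\sigma}$.

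Integration by parts now shows that $\tilde p(\omega)=\int_0^\infty p(t)\cos\omega t\,dt$ satisfies
$$
|\tilde p|\le\tfrac12e^{-\lambda\sigma},\qquad|\omega\tilde p|\le\sigma e^{-\lambda\sigma},\qquad\omega^2|\tilde p|\le2\kappa\sigma e^{-\lambda\sigma}.
$$
Consider
$$
S(\sigma,\omega):=\int_0^\infty e^{-\sigma h(t)}\cos\omega t\,dt=\frac{\sigma e^{-\sigma}}{\sigma^2+\omega^2}-\tilde p(\omega).
$$
If $|\omega|\le1$, then $(\sigma^2+\omega^2)|\tilde p|\le\sigma(1+\sigma/2)e^{-2\sigma}\le\sigma e^{-\sigma}$, so $S\ge0$. If $|\omega|>1$, then $\sigma^2+\omega^2\le\omega^2(1+\sigma^2)\le\omega^2e^\sigma$. In both cases,
$$
S(\sigma,\omega)\ge\mathbf 1_{\{|\omega|>1\}}\,\omega^{-2}\big(\sigma e^{-2\sigma}-2\kappa\sigma e^{-\lambda\sigma}\big). \tag{9}
$$

Take points $(x_j,t_j)\in D\times\mathbb R$ and numbers $z_j\in\mathbb C$, and set $\tau_\omega=\sum z_je^{i\omega t_j}\delta_{x_j}$. By (3), Fourier inversion in $t$, and (9),
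$$
\begin{aligned}
\sum z_j\bar z_lK(x_j-x_l,t_j-t_l)
&=\frac1\pi\iiint|\widehat{\tau_\omega}(v)|^2\,S(r\|v\|^2,\omega)\,d\omega\,m(dr)\,dv\\
&\ge\frac1\pi\int_{|\omega|>1}\big(Q_{\tau_\omega}(2)-2\kappa Q_{\tau_\omega}(\lambda)\big)\frac{d\omega}{\omega^2}.
\end{aligned}
$$
Fubini's theorem applies to the lower bound by (4), since $|\widehat{\tau_\omega}|\le\sum|z_j|$. The last integrand is nonnegative by (7) and (8). ∎

That a logarithmic integral governs approximation by exponentials with bounded frequencies is classical; see Levinson and McKean [10], and [9]. Statement 2 and the estimate (11) below adapt those arguments.

**Proof of Theorem 4.**

*Statement 1.* Clearly $R_{\mathbb R^d}\le R_0$, and (6) gives the reverse inequality. Apply Lemma 5.

*Statement 2.* We may assume that $D$ contains the ball $\|x\|\le2\delta$. We claim that the functions $e^{i(x,\cdot)}$, $x\in D$, span a dense subspace of $X:=L^2(F(\|v\|^2)\,dv)$.

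Let $g\in X$ be orthogonal to all of them, and let $\chi$ be the uniform distribution on the ball $\|x\|\le\delta$. Put $w(v)=\bar g(v)F(\|v\|^2)\widehat\chi(v)$. Then $w\in L^1$ and $\widehat w(x)=0$ for $\|x\|\le\delta$. By the Cauchy–Schwarz inequality,
$$
\int_{\|v\|\ge y}|w|\le F(y^2)^{1/2}\,\|g\|_X\,\|\widehat\chi\|_{L^2}.
$$
For a unit vector $e$, Levinson's theorem therefore applies to the image of $w(v)\,dv$ under $v\mapsto(v,e)$. It shows that $\widehat w$ vanishes on the line $\mathbb Re$. As $e$ is arbitrary, $w=0$. Since $\widehat\chi\neq0$ almost everywhere, $g=0$, which proves the claim.

Now let $h\in\mathcal H(\varphi,D,E)$ and $t_1,\dots,t_n\in E$. Since $h\ge1$ and $F$ decreases, the form
$$
(f_1,\dots,f_n)\mapsto\sum_{j,l}\int f_j(v)\overline{f_l(v)}\,F\big(h(t_j-t_l)\|v\|^2\big)\,dv
$$
is continuous on $X^n$. By (3), it is nonnegative when all the $f_j$ lie in the dense subspace, so it is nonnegative everywhere. Taking $f_j=z_je^{i(x_j,\cdot)}$ with arbitrary $x_j\in\mathbb R^d$ gives $h\in\mathcal H(\varphi,\mathbb R^d,E)$.

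*Statement 3.* After a translation, a bounded region lies between two balls centred at the origin. So we may assume that $D=\{\|x\|\le\ell\}$. By Lemma 5 and the bound $R_D(\lambda)\ge\lambda^{-d/2-1}$, it is enough to prove that
$$
c\,R_1(36\lambda)\le R_D(\lambda)\le R_1(\lambda)+C\lambda^{-d/2-1},\qquad\lambda\ge1. \tag{10}
$$

For $s\ge1$ we have $F(s)=\int_s^\infty P\le P(s)^{1/4}\int_1^\infty P^{3/4}$, and the last integral is finite by (4). Hence $J>-\infty$ implies $\int_1^\infty|\log P(y^2)|\,y^{-2}dy<\infty$. By monotonicity, $\log P(y^2)=o(y)$ as $y\to\infty$. Using (4) again, the weight $W(y):=|y|^{d+1}P(y^2)$ satisfies
$$
\int_{\mathbb R}W<\infty,\qquad\int_{\mathbb R}\frac{|\log W(y)|}{1+y^2}\,dy<\infty .
$$

We begin with the upper bound in (10). Let $\tau\in\mathcal T(D)$, let $e$ be a unit vector, and put $g(z)=\widehat\tau(ze)$. This is an entire function with $|g(z)|\le\|\tau\|e^{\ell|\operatorname{Im}z|}$. Let $\Pi_b(y)=b/(\pi(b^2+y^2))$.

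Apply the Poisson inequality for bounded analytic functions to $e^{i\ell z}g(z)$ in $\operatorname{Im}z>0$, and to $e^{-i\ell(z-i)}g(z)$ in $\operatorname{Im}z<1$. For real $y$, this gives
$$
\log|g(y)|\le\ell+\big(\Pi_1*\log|g(\cdot+i)|\big)(y)\le2\ell+(\Pi_2*\log|g|)(y).
$$
By Jensen's inequality, for $|y|\le1$,
$$
|g(y)|^2\le e^{4\ell}\,e^{-(\Pi_2*\log W)(y)}\,\big(\Pi_2*(|g|^2W)\big)(y)\le C\int_{\mathbb R}|g|^2W, \tag{11}
$$
where $C$ does not depend on $\tau$ or $e$. Use (11) for $|y|\le1$ and the definition of $R_1$ for $|y|>1$ to obtain
$$
\int_{\mathbb R}|g(y)|^2|y|^{d+1}P(\lambda y^2)\,dy\le\Big(C\lambda^{-d/2-1}\int_{\mathbb R}W+R_1(\lambda)\Big)\int_{\mathbb R}|g|^2W .
$$
Integration over unit vectors $e$ turns the two integrals containing $g$ into $2Q_\tau(\lambda)$ and $2Q_\tau(1)$. This proves the upper bound.

For the lower bound, let $\chi$ be the uniform distribution on $D$, so that $q:=\sup_{\|v\|\ge1}|\widehat\chi(v)|<1$. For $n\in\mathbb N$, choose $v_n$ with $\|v_n\|=2n$ and define $\tau_n$ by
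$$
\widehat{\tau_n}(v)=\widehat\chi\big((v-v_n)/n\big)^n .
$$
Then $\tau_n$ is $e^{-i(x,v_n)}$ times the law of the mean of $n$ independent uniform points of $D$. Hence $\tau_n\in\mathcal T(D)$ and $|\widehat{\tau_n}(v)|\ge1-\ell\|v-v_n\|$.

Let $B_n=\{\|v-v_n\|\le n\}$ and $I_n=\int_{B_n}|\widehat{\tau_n}|^2$, so that $\inf_nI_n>0$. On $B_n$ we have $n\le\|v\|\le3n$, and off $B_n$ we have $|\widehat{\tau_n}|\le q^n$. Therefore
$$
Q_{\tau_n}(\lambda)\ge n^2P(9\lambda n^2)I_n,\qquad
Q_{\tau_n}(1)\le9n^2P(n^2)I_n+\tfrac d2\varphi(0)q^{2n}\le Cn^2P(n^2)I_n .
$$
The last step uses $\log P(n^2)=o(n)$. Given $s>1$, choose $n$ with $s\le n^2\le4s$. Then $R_D(\lambda)\ge cP(36\lambda s)/P(s)$, which proves (10). ∎

**Proof of Theorem 3.** Since $N_1(E)\subset\mathcal H(\varphi,D,E)$ always holds, we apply Theorem 4 with $a=1$. It remains to check that $A_j=1$ if and only if $\eta_j:=\inf_{s>j}\eta(s)=0$.

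If $\eta_j>0$, then $s^{\eta_j}P(s)$ is nonincreasing for $s>j$, so $A_j\le1-\eta_j$. If $\eta_j=0$, the convexity bound $P(\lambda s)/P(s)\ge1-(\lambda-1)\eta(s)$ gives $R_j\equiv1$. Finally, $\eta$ is continuous and positive, so $\eta_1=0$ means that $\liminf_{s\to\infty}\eta(s)=0$. ∎

We next ask when the necessary condition of Theorem 4 is also sufficient.

**Theorem 6.**

1. *Let $\varphi\in\mathcal M$ and $a>0$. Then $N_a(E)\subset\mathcal H(\varphi,\mathbb R^d,E)$ if and only if $u\mapsto F(u^{1/a})$ is completely monotone. The two sets are equal if and only if, in addition, $a\le A_0$.*
2. *Let $\varphi(u)=(1+u)^{-d/2-\nu}$ with $\nu\ge1/2$. For every region $D$,*
$$\mathcal H(\varphi,D,E)=N_{\min(\nu,1)}(E).$$
3. *If instead $-d/2<\nu<1/2$, then $N_{1/2}(E)\subset\mathcal H(\varphi,D,E)\subset N_\nu(E)$ for every region $D$. The exponent $1/2$ cannot be lowered and the exponent $\nu$ cannot be raised.*

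*Proof.* *Statement 1.* Put $\Psi(u)=F(u^{1/a})$. If $\Psi$ is completely monotone and $h\in N_a(E)$, then $F(sh)=\Psi(s^ah^a)\in\Phi(E)$, and Lemma 1 applies.

Conversely, the inclusion implies that $(1+t^2)^{1/a}\in\mathcal H(\varphi,\mathbb R^d,\mathbb R)$. Then, for every $u>0$, the smooth function $\Psi(u+ut^2)$ is positive definite. So $(-1)^n$ times its derivative of order $2n$ at $t=0$ is nonnegative, which means that $(-1)^n\Psi^{(n)}(u)\ge0$. The assertion about equality follows from Theorem 4.

*Statement 2.* By Example 4 and Theorem 4, for every $\nu>-d/2$ the set $\mathcal H(\varphi,D,E)$ does not depend on $D$, and its critical exponent is $\min(\nu,1)$. This settles the case $\nu\ge1$.

Let $1/2\le\nu<1$. Bessel's equation gives $4sF''+4(1-\nu)F'=F$. So $\Psi(u)=F(u^{1/\nu})$ satisfies
$$
\Psi''(u)=(2\nu)^{-2}u^{1/\nu-2}\,\Psi(u),\qquad\Psi>0,\quad\Psi'<0 .
$$
The coefficient is completely monotone because $1/\nu\le2$. Leibniz's rule and induction now give $(-1)^n\Psi^{(n)}\ge0$ for all $n$; this argument is classical [8, Chapter XIV]. Apply statement 1.

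*Statement 3.* The second inclusion and its sharpness were just shown. For $\nu<1/2$,
$$
F(u^2)=c\,u^\nu\mathcal K_\nu(u)=C\int_1^\infty e^{-uy}(y^2-1)^{-\nu-1/2}dy
$$
is completely monotone, which gives the first inclusion. For $0<a<1/2$, the function $F(u^{1/a})$ decays faster than every exponential, so it is not completely monotone. For $a\le0$, use $N_a(E)\supset N_{1/4}(E)$. ∎

Consider, for example, Gneiting's choice $h(t)=(1+t^2)^\beta$, in which $\beta$ is customarily restricted to $[0,1]$. By Theorem 6 and its proof, the exact range for the Cauchy generator is $[0,1]$ if $\nu\ge1$, it is $[0,1/\nu]$ if $1/2\le\nu\le1$, and it is $[0,2]$ if $-d/2<\nu\le1/2$.

## 5. Some statements for general generators

Lemma 2 does not use complete monotonicity. It therefore also applies to the spatial margins $f=\varphi\circ\rho^2$ of [11], where $\varphi$ may change sign and $\rho$ is any homogeneous distance. In fact, no radial structure is needed.

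**Theorem 7.** *Let $h$ be a temporal function, and write $K_f(x,t):=h(t)^{-d/2}f\big(x/\sqrt{h(t)}\big)$ for real $f\in C(\mathbb R^d)$ with $f(0)>0$.*

1. *Let $-d/2<a\le1$. Suppose that $K_f\in\Phi(\mathbb R^d\times E)$ and that, for every $\varepsilon>0$,*
$$
V(r):=\int_{\|x\|\le r}\|x\|^2|f(x)|\,dx=O(r^{2-2a+\varepsilon}),\qquad r\to\infty .
$$
*Then $h\in N_a(E)$.*

2. *Let $0<a\le1$. There is an $f$ with $f(x)=O(\|x\|^{-d-2a})$ and $K_f\in\Phi(\mathbb R^d\times E)$ if and only if $h\in N_a(E)$.*

*Proof.* *Statement 1.* We may assume that $h\not\equiv1$. Positive definiteness implies that $f$ is bounded and $h\ge1$. Put $L(u)=\int f(y)e^{-u\|y\|^2}dy$. A Gaussian is the convolution square of a Gaussian, so the argument of Lemma 1 gives
$$
L(sh(t))=\int K_f(x,t)e^{-s\|x\|^2}dx\in\Phi(E),\qquad s>0 .
$$
In particular, $L(sh(t))\le L(s)$. The range of $h$ contains an interval $[1,q]$ with $q>1$, so $L$ is nonincreasing. This step is taken from the proof of [11, Theorem 4].

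Thus $Q(u):=-L'(u)=\int\|y\|^2f(y)e^{-u\|y\|^2}dy$ is nonnegative. Since $f(0)>0$, we have $Q(u)\sim cu^{-d/2-1}$ as $u\to\infty$. Hence $T(s):=\int_s^\infty u^{-a}Q(u)\,du$ is finite and positive. As $u\to0$,
$$
Q(u)\le\int_0^\infty V\big(\sqrt{z/u}\big)e^{-z}dz=O(u^{a-1-\varepsilon}).
$$
So $T(s)=O(s^{-\varepsilon})$ as $s\to0$, for every $\varepsilon>0$.

It follows that $\sup_{s>0}T(ns)/T(s)=1$ for each $n\ge2$. Indeed, a supremum $\theta<1$ would give $T(n^{-k})\ge\theta^{-k}T(1)$ for all $k$. Choose $s_n$ with $T(ns_n)/T(s_n)\to1$. Then Lemma 2 applies to $L_n(u)=L(s_nu)$, for which $T_n(y)=s_n^aT(s_ny)$.

*Statement 2.* Necessity follows from statement 1. For sufficiency, take $f(x)=\int e^{i(x,v)-\|v\|^{2a}}dv$. This is a multiple of an isotropic stable density, and it is $O(\|x\|^{-d-2a})$ [5]. The function $K_f(x,t)=\int e^{i(x,v)}e^{-\|v\|^{2a}h(t)^a}dv$ is positive definite by fact 2. ∎

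Theorem 7 has three consequences for covariances of the form $K_f$ on all of $\mathbb R^d\times E$.

- With $a=1$, the hypothesis $\beta_1>0$ in statement 4 of [11, Theorem 4] can be dropped, and the second moment may diverge more slowly than every power.
- With $a=0$, an integrable spatial margin forces $\log h$ to be a variogram. The temporal margin $K_f(0,\cdot)$ is then infinitely divisible.
- With $0<a\le1$ and $E=\mathbb R$, spatial decay $O(\|x\|^{-d-2a})$ forces $K_f(0,t)\ge c(1+|t|)^{-d/a}$. The stable margin with $h(t)=(1+t^2)^{1/a}$ attains this rate.

## References

[1] D. Allard, X. Emery, C. Lacaux and C. Lantuéjoul, Simulating space-time random fields with nonseparable Gneiting-type covariance functions, *Stat. Comput.* 30 (2020); arXiv:1912.02026.

[2] V. S. Barbosa and V. A. Menegatto, A Gneiting-like method for constructing positive definite functions on metric spaces, *SIGMA* 16 (2020), 117.

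[3] C. Berg, J. P. R. Christensen and P. Ressel, *Harmonic Analysis on Semigroups*, Springer, 1984.

[4] N. H. Bingham, C. M. Goldie and J. L. Teugels, *Regular Variation*, Cambridge University Press, 1987.

[5] R. M. Blumenthal and R. K. Getoor, Some theorems on stable processes, *Trans. Amer. Math. Soc.* 95 (1960), 263–273.

[6] C. Dörr and M. Schlather, Characterization theorems for pseudo-variograms, arXiv:2112.02595.

[7] T. Gneiting, Nonseparable, stationary covariance functions for space-time data, *J. Amer. Statist. Assoc.* 97 (2002), 590–600.

[8] P. Hartman, *Ordinary Differential Equations*, Wiley, 1964.

[9] P. Koosis, *The Logarithmic Integral I*, Cambridge University Press, 1988.

[10] N. Levinson and H. P. McKean, Weighted trigonometrical approximation on $R^1$ with application to the germ field of a stationary Gaussian noise, *Acta Math.* 112 (1964), 99–143.

[11] V. P. Zastavnyi and E. Porcu, Space-time covariance functions with compact support, arXiv:0902.3656. See also: Characterization theorems for the Gneiting class of space-time covariances, *Bernoulli* 17 (2011), 456–465. Statement numbers refer to the arXiv text.
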